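# Optimal grouping for the empirical likelihood of a mean: four is the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouped empirical likelihood (GEL) splits $N$ observations into $n$ groups of size $m$, uses one weight per group, and divides the log-likelihood ratio by $m$. This paper asks how closely that statistic can reproduce the full empirical likelihood ratio for an $r$-dimensional mean, uniformly over a confidence ellipsoid, when the partition is chosen optimally from the data. We assume i.i.d. data with all moments finite, a weak smoothness condition, and $n\to\infty$ with $n\le N^{1/10}$. Random groups have error of order at least $n^{-1/2}$. For $r\le3$ the smallest possible error is $\exp\{-\Theta(n^{1/3}\log n)\}$. For $r\ge5$ it is of exact order $1/n$, and we find the constant. For $r=4$ the fast rate stops at $1/N$ or $1/(nN)$, according to whether an explicit combination of kurtosis and skewness is negative or positive. The proofs use free cumulants and spherical designs.

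**KEY WORDS:** free cumulant; grouped empirical likelihood; lower bound; spherical design.

## 1 Introduction

Owen [1] introduced empirical likelihood (EL) to obtain likelihood ratio confidence regions without a parametric model. Qin and Lawless [2] developed it for estimating equations, and DiCiccio et al. [3] showed that it admits a Bartlett correction. To first order, an EL region is the usual Wald ellipsoid. Its data-determined shape and its Bartlett correction come from higher order terms, so a substitute for EL must be accurate beyond first order to retain them.

Several substitutes have been proposed for massive data. Ma et al. [4] and the split sample mean method [5] apply EL to summaries of subsamples. Block means were used earlier by Kitamura [6] for dependent data. Wang and Xiong [7] proposed grouped empirical likelihood (GEL), which forces the weights to be constant on each of $n$ random groups of size $m$. They obtain a chi-square limit for the log-likelihood ratio divided by $m$, and recommend about 100 groups. Their theory is first order. It leaves open how close GEL can come to EL if the groups are chosen well.

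In this paper we answer that question for an $r$-dimensional mean. We keep the statistic of [7] and minimize, over all partitions into equal groups, its largest deviation from the EL statistic on a Wald ellipsoid. The data are i.i.d. with all moments finite, some convolution power of their law dominates a multiple of Lebesgue measure on a cube, and $n\to\infty$ with $n\le N^{1/10}$. The smallest deviation is as follows, where $D$ is the moment combination in (2) below.

| Dimension | Smallest deviation |
|---|---|
| $r\le3$ | $\exp\{-\Theta(n^{1/3}\log n)\}$ |
| $r=4$, $D>0$ | $\exp\{-\Theta(n^{1/3}\log n)\}+\Theta(1/(nN))$ |
| $r=4$, $D<0$ | $\exp\{-\Theta(n^{1/3}\log n)\}+\Theta(1/N)$ |
| $r\ge5$ | $(\text{explicit constant}+o(1))/n$ |

The reason can be described informally. GEL agrees with EL when each projection of the group means is distributed as an average of $m$ *freely* independent observations. These projections should therefore be nearly semicircular, whereas random grouping makes them nearly normal. The uniform law on a sphere in $\mathbb R^4$ has semicircular projections in every direction, and no law in higher dimension does.

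Several ingredients have a history. Legendre duality links logarithmic potentials to the $R$-transform in Guionnet and Maïda [8] and Arizmendi and Fujie [9]. The logarithmic form of duality used here is of the kind studied by Wong [10]. Eaton [11] and Schwarz [12] studied when a law can be the projection of a random vector in every direction. Kuijlaars [13] proved that equal-weight quadrature of degree $k$ for the semicircle law needs order $k^3$ nodes, and our lower bound in Theorem 1 adapts a test polynomial argument for such results (see Gilboa and Peled [14]). Our constructions use the spherical designs of Bondarenko et al. [15], and a rounding method from random integer programming (see [16, 17]). We know of no earlier bounds for the optimal grouping error of GEL.

Section 2 defines the problem. Section 3 treats random groups and $r\le3$, and Section 4 treats $r\ge4$. Section 5 gives examples and Section 6 concludes. The Appendix contains the proofs.

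## 2 Empirical likelihood and its grouped version

Let $X_1,\dots,X_N$ be independent copies of $X\in\mathbb R^r$, with sample mean $\bar X$ and sample covariance $S$ (divisor $N$). The EL statistic for the mean is

$$W(\mu)=\min\Big\{-2\sum_{j=1}^N\log(Np_j):\ p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_jX_j=\mu\Big\}.$$

Let $N=nm$, and let $\mathcal G$ be a partition of the sample into $n$ groups of size $m$, with group means $\bar X_1,\dots,\bar X_n$. The statistic $-2\log R_G(\mu)/m$ of [7, Theorem 2] is

$$W_{\mathcal G}(\mu)=\min\Big\{-2\sum_{i=1}^n\log(np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\bar X_i=\mu\Big\}.$$

A minimum over the empty set is $+\infty$. Fix $z_0>0$, for instance a $\chi^2_r$ quantile, and let

$$\mathcal E=\{\mu:N(\mu-\bar X)^\top S^{-1}(\mu-\bar X)\le z_0\}.$$

The error of a partition and the optimal error are

$$\Delta(\mathcal G)=\sup_{\mu\in\mathcal E}|W_{\mathcal G}(\mu)-W(\mu)|,\qquad \Delta^*=\min_{\mathcal G}\Delta(\mathcal G).\tag{1}$$

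Thus the partition may depend on the whole sample, but one partition must serve all $\mu\in\mathcal E$.

Throughout, $c$ and $C$ denote positive constants that depend only on $z_0$ and the law of $X$. An event holds *with high probability* if it fails with probability $O(N^{-K})$ for every $K$.

## 3 Optimal grouping in dimension at most three

We use the following conditions.

**Condition 1.** $X$ has finite moments of all orders and a positive definite covariance matrix $\Sigma$.

**Condition 2.** For some $b\ge1$, the law of $X_1+\dots+X_b$ dominates a positive multiple of Lebesgue measure on some cube.

**Condition 3.** $n\to\infty$ and $n\le N^{1/10}$.

Condition 2 is needed only for the upper bounds. We first record the limitation of random groups, which holds in every dimension.

**Proposition 1.** *Under Conditions 1 and 3, if $\mathcal G$ is independent of the data, then for every $x>0$,*

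$$\limsup_{N\to\infty}\Pr\{\Delta(\mathcal G)\le xn^{-1/2}\}\le Cx.$$

In low dimension, well chosen groups do far better.

**Theorem 1.** *Let $r\le3$. Under Conditions 1–3, with high probability,*

$$\exp(-Cn^{1/3}\log n)\le\Delta^*\le\exp(-cn^{1/3}\log n).$$

**Corollary 1.** *Under the assumptions of Theorem 1, fix $A>0$ and $z_1<z_0$. There are $c_A,C_A>0$ such that the following hold with high probability.*

*(a) If $n\le c_A(\log N/\log\log N)^3$, then $\Delta^*>N^{-A}$.*

*(b) If $n\ge C_A(\log N/\log\log N)^3$, then $\Delta^*\le N^{-A}$, and an optimal partition satisfies*

$$\{W\le z-N^{-A}\}\subset\{W_{\mathcal G}\le z\}\subset\{W\le z+N^{-A}\}\qquad\text{for all }0\le z\le z_1.$$

Polylogarithmically many groups therefore reproduce the EL confidence regions to any polynomial accuracy. Since (b) is simultaneous in $z$, this includes Bartlett-corrected regions.

## 4 Optimal grouping in higher dimensions

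For $r=4$, let $Z=\Sigma^{-1/2}(X-\mathbb EX)$, let $\tilde Z$ be an independent copy, and put

$$D=\mathbb E\|Z\|^4-16-\tfrac12\,\mathbb E(Z\cdot\tilde Z)^3-\tfrac34\,\big\|\mathbb E(\|Z\|^2Z)\big\|^2.\tag{2}$$

The first two expectations are Mardia's kurtosis and skewness [18].

**Theorem 2.** *Let $r=4$ and $D\ne0$. Put $b_N=1/N$ if $D<0$ and $b_N=1/(nN)$ if $D>0$. Under Conditions 1–3, with high probability,*

$$c\,b_N+\exp(-Cn^{1/3}\log n)\le\Delta^*\le C\,b_N+\exp(-cn^{1/3}\log n).$$

Above dimension four the fast rate disappears, and the leading term does not depend on the law of $X$.

**Theorem 3.** *Let $r\ge5$. Under Conditions 1–3, with high probability,*

$$n\Delta^*=(3-2\sqrt2)\,\frac{r-4}{2(r+2)}\,z_0^2+o(1).$$

The proofs of the lower bounds in Theorems 1–3 never use that the $\bar X_i$ are group means. Those bounds hold for EL computed from any $n$ points constructed from the sample.

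## 5 Examples

**Example 1** (Normal parameters). The three estimating equations in [7, Example 1] are equivalent to prescribing the mean of $(X,X^2,X^3)$, where $X$ is normal. This vector satisfies Condition 2 with $b=3$, because the first three power sums of three distinct numbers have a nonzero Jacobian. The upper bound in Theorem 1 thus applies at every parameter value whose prescribed mean lies in $\mathcal E$.

**Example 2** (Both signs of $D$). A normal vector in $\mathbb R^4$ has $D=8$. For the uniform law on the vertices of a regular simplex, $\|Z\|^2=4$, and $Z\cdot\tilde Z$ equals $4$ or $-1$ with probabilities $1/5$ and $4/5$. Hence $D=-6$. Adding a small independent normal error preserves the sign and gives Condition 2.

**Example 3** (Ten dimensions). Take $r=10$ and the 95% quantile $z_0=18.31$. Theorem 3 gives an optimal error asymptotic to about $14.4/n$.

## 6 Conclusion

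Under Conditions 1–3, we have determined how much the choice of groups can improve GEL as an approximation to EL for a mean, except when $r=4$ and $D=0$. The error can decay faster than every power of $n$ for $r\le3$, and no faster than $1/n$ for $r\ge5$.

The lower bounds concern the error (1) for the statistic of [7], with equal groups and divisor $m$. They are not bounds on coverage error, and they do not cover other calibrations of that statistic. The upper bounds are existence results, and we do not claim a fast algorithm for finding the partitions. Such an algorithm, and the extension to general estimating equations, are natural next questions.

## A Appendix

We set up notation, state four lemmas, and then prove the results in order. Throughout, $N$ is large, $u$ is a unit vector, and $\nu(f)=\int f\,d\nu$.

Put $h=m^{-1/2}$, $\rho=(z_0/n)^{1/2}$ and $B=N^{1/100}$. By Condition 3, $h\le N^{-0.45}$. Let $P$ be the empirical law of $Z_j=S^{-1/2}(X_j-\bar X)$. By the Markov and Rosenthal inequalities, with high probability all $\|X_j\|$ and $\|Z_j\|$ are at most $B$, and the sample moments of $X$ up to order six are within $N^{-1/4}$ of their expectations. We work on this event.

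For the empirical law $\nu$ of points $y_1,\dots,y_n$, define $M_j(w)=\nu((w\cdot y)^j)$ and

$$I_\nu(x)=\min\Big\{-\frac1n\sum_i\log(np_i):\sum_ip_iy_i=x\Big\},\qquad L_\nu(w)=-\nu(\log(1-w\cdot y)).$$

The minimum is over probability vectors, and $L_\nu(w)=\infty$ if some $w\cdot y_i\ge1$. The function $I_\nu$ is convex and lower semicontinuous. Define $I_P$ in the same way, and put

$$J(x)=mI_P(hx),\qquad \Delta_\nu=2n\sup_{\|x\|\le\rho}|I_\nu(x)-J(x)|.$$

Take $y_i=\sqrt m\,S^{-1/2}(\bar X_i-\bar X)$ and $x=\sqrt m\,S^{-1/2}(\mu-\bar X)$. Then $W_{\mathcal G}(\mu)=2nI_\nu(x)$ and $W(\mu)=2nJ(x)$, so $\Delta(\mathcal G)=\Delta_\nu$.

Let $\varphi(w,x)=-\log(1-w\cdot x)$. Jensen's inequality for the numbers $np_i(1-w\cdot y_i)$ gives

$$I_\nu(x)+L_\nu(w)\ge\varphi(w,x)\qquad(w\cdot x<1).\tag{A1}$$

Equality holds if $p_i=(1-w\cdot x)/\{n(1-w\cdot y_i)\}$ is a probability vector with mean $x$. Also, by strict concavity in $p$ and Lagrange multipliers, $s\cdot x-I_\nu(x)$ has a unique maximizer $x$ for each $s$. It is real analytic in $s$, and its optimal weights are

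$$p_i=\frac1{n(1+s\cdot x-s\cdot y_i)}.\tag{A2}$$

Let $\omega$ be the semicircle law on $[-2,2]$, and let $\sigma$ be the uniform law on the sphere of radius 2 in $\mathbb R^4$. Under $\sigma$, each $u\cdot y$ has law $\omega$.

Besides the classical polynomial inequalities of Bernstein and Markov, we use three published facts.

**(F1)** [19] The free cumulants $\kappa_j$ of a law with moments $m_j$ are defined by $M(t)=\sum_{j\ge1}\kappa_j\{t(1+M(t))\}^j$, where $M(t)=\sum_{j\ge1}m_jt^j$. Each $\kappa_j$ is a sum of at most $4^j$ products of moments of total order $j$, with coefficients of modulus at most $4^j$.

**(F2)** [15, Theorem 1] For each $d$ there is $C_d$ such that, for all $k\ge1$ and $n\ge C_dk^d$, the sphere $S^d$ carries a *$k$-design* with $n$ points. The average over these points of any polynomial of degree at most $k$ equals its average over the sphere.

**(F3)** ([20]; see [21, Theorem 3.2]) Let $r\ge2$, and let $G_j$ be the Gegenbauer polynomial of degree $j$ and index $r/2$, so that $|G_j|\le\binom{j+r-1}{j}$ on $[-1,1]$. Every polynomial $p$ of degree at most $k$ satisfies

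$$p(y)=\sum_{j=0}^k\Big(1+\frac{2j}r\Big)\,\mathbb E\{p(V)\,G_j(U\cdot V)\,G_j(U\cdot y)\},$$

where $U$ and $V$ are independent and uniform on the unit sphere and the unit ball of $\mathbb R^r$.

Let $\kappa_j(s)$ be the $j$th free cumulant of $s\cdot z$ under $P$. It is a homogeneous polynomial of degree $j$, and

$$\kappa_1=0,\quad\kappa_2(s)=s\cdot s,\quad\kappa_3(s)=P((s\cdot z)^3),\quad\kappa_4(u)=P((u\cdot z)^4)-2.$$

Let $M_j^*(s)$ be the moments whose free cumulants are $h^{j-2}\kappa_j(s)$. In particular, with the argument $u$ suppressed,

$$\begin{gathered}M_1^*=0,\quad M_2^*=1,\quad M_3^*=h\kappa_3,\quad M_4^*=2+h^2\kappa_4,\\ M_5^*=5h\kappa_3+h^3\kappa_5,\quad M_6^*=5+h^2(6\kappa_4+3\kappa_3^2)+h^4\kappa_6.\end{gathered}\tag{A3}$$

Put $L^*(w)=\sum_{j\ge1}M_j^*(w)/j$. Since $M_j^*$ is a homogeneous polynomial of degree $j$, there is a unique linear functional $\Lambda$ on polynomials with $\Lambda(1)=1$ and $\Lambda((w\cdot y)^j)=M_j^*(w)$. It need not be positive.

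**Lemma 1.** *(a) $J$ and $L^*$ extend to uniformly bounded analytic functions on a fixed complex ball. Both have leading term $\|\cdot\|^2/2$ at zero, and $|M_j^*(u)|\le C^j$.*

*(b) There is a bijection $x=w+O(\|w\|^2)$ between neighbourhoods of zero that contain a fixed ball. If $x$ and $w$ correspond, and $x,w,\tilde x,\tilde w$ have norm at most $3\rho$, then*

$$\varphi(w,\tilde x)-J(\tilde x)\le L^*(w)-\tfrac14\|\tilde x-x\|^2,\qquad \varphi(\tilde w,x)-L^*(\tilde w)\le J(x)-\tfrac14\|\tilde w-w\|^2,$$

*with equality at $\tilde x=x$ and $\tilde w=w$, respectively.*

*(c) For every polynomial $f$ of one variable with degree at most $h^{-1/2}$, and every $j\ge1$,*

$$|\Lambda(f(u\cdot y))-\omega(f)|\le Ch\max_{[-2,2]}|f|,\tag{A4}$$

$$M_j^*(u)=\omega(t^j)+\tfrac13h\kappa_3(u)\,\omega\big(jt^{j-1}(t^2-1)\big)+O(C^jh^2).\tag{A5}$$

**Lemma 2.** *Put $\Gamma_\nu(a)=2n\sup_{\|w\|\le a\rho}|L_\nu(w)-L^*(w)|$. Fix $0<\eta\le1/2$.*

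*(a) If $\Delta_\nu\le\eta^2z_0/20$, then $\Gamma_\nu(1-\eta)\le\Delta_\nu$.*

*(b) If $\Gamma_\nu(1+\eta)\le\eta^2z_0/20$, then $\Delta_\nu\le\Gamma_\nu(1+\eta)$.*

**Lemma 3.** *Suppose that $\Delta_\nu$ is at most a sufficiently small constant, and put $\theta=\Delta_\nu+1/n$. For every $k\ge4$,*

$$n\sum_{j\ge k}\rho^j\big(|M_j(u)|+|M_j^*(u)|\big)\le C^k\theta^{k/4},\tag{A6}$$

$$n\rho^j|M_j(u)-M_j^*(u)|\le C^k(\Delta_\nu+\theta^{k/4})\qquad(1\le j\le k).\tag{A7}$$

**Lemma 4.** *Let $\delta=N^{-3}2^{-\sqrt n}$ if $r\le4$, and $\delta=N^{-3}$ otherwise. Fix a ball in $\mathbb R^r$. Under Conditions 1–3 the following holds with high probability. For all $y_1,\dots,y_n$ in the ball with $\sum_iy_i=0$, some partition satisfies*

$$\max_i\|\sqrt m\,S^{-1/2}(\bar X_i-\bar X)-y_i\|\le\delta.$$

Moving bounded points by $\delta$ changes $L_\nu$ by $O(\rho\delta)$ on $\|w\|\le2\rho$. Lemmas 2 and 4 therefore give

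$$\Delta^*\le\Gamma_\nu(1+\eta)+n\delta\tag{A8}$$

for any centred $n$-point empirical law $\nu$ in a fixed ball with $\Gamma_\nu(1+\eta)=o(1)$.

### A.1 Proof of Lemma 1

Apply (A2) to $P$, and put $a(s)=s\cdot x$ at the maximizer. For small $s$ and $w=s/(1+a(s))$, the fact that the weights sum to one reads $P((1-w\cdot z)^{-1})=1+a(s)$. By (F1), the Taylor series of $a$ is $\sum_j\kappa_j(s)$.

For complex $s$ and $j\ge2$ we have $|P((s\cdot z)^j)|\le\|s\|^jB^{j-2}$. Hence $|\kappa_j(s)|\le(16\|s\|)^jB^{j-2}$. Since $\kappa_3$ and $\kappa_4$ have bounded coefficients and $B^3h\to0$,

$$A(s):=m\,a(hs)=\sum_{j\ge2}h^{j-2}\kappa_j(s)=s\cdot s+h\kappa_3(s)+O(h^2)\tag{A9}$$

on the complex ball $\|s\|\le2$. The Legendre transform $H$ of $J$ satisfies $H(0)=0$ and $s\cdot\nabla H(s)=A(s)$. Thus $H(s)=\sum_jh^{j-2}\kappa_j(s)/j$.

Now put $x=\nabla H(s)$ and $w=s/(1+A(s))$. Both maps are uniformly bounded and analytic near zero, with derivative equal to the identity there. They have uniformly bounded analytic inverses on a fixed ball, which defines the bijection in (b). We have

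$$J(x)=A(s)-H(s),\qquad 1-w\cdot x=\frac1{1+A(s)},\qquad \nabla J(x)=s=\nabla_x\varphi(w,x).$$

Define $L(w)=\varphi(w,x)-J(x)$. The chain rule gives $\nabla L(w)=\nabla_w\varphi(w,x)=x/(1-w\cdot x)$. So $M(w):=w\cdot\nabla L(w)$ equals $A(s)$, that is,

$$M(w)=A\big(w(1+M(w))\big).$$

By (F1), $M=\sum_jM_j^*$, and hence $L=L^*$. Together with Cauchy's estimates this proves (a).

At corresponding points, $J(x)+L^*(w)-\varphi(w,x)$ vanishes together with both gradients. On the ball of radius $3\rho$, the Hessians of $J$ and $L^*$ are $I+O(\rho)$, and the Hessian of $\varphi$ in either variable is $O(\rho^2)$. This proves (b).

Lagrange inversion shows that $(j+1)M_j^*(u)$ is the coefficient of $z^j$ in $(1+A(zu))^{j+1}$. Thus, if $F'=f$,

$$\Lambda(f(u\cdot y))=\frac1{2\pi i}\oint_{|z|=1}F\Big(\frac{1+A(zu)}z\Big)\,dz.$$

By (A9), the argument of $F$ is $t+h\kappa_3(u)z^2+O(h^2)$, where $t=z+1/z\in[-2,2]$. Integration by parts with $z=e^{i\phi}$ gives

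$$\frac1{2\pi i}\oint F(t)\,dz=\omega(f),\qquad \frac1{2\pi i}\oint f(t)z^2\,dz=\tfrac13\,\omega\big(f'(t)(t^2-1)\big).$$

Taylor expansion now gives (A5). By Bernstein's inequality, a polynomial of degree $k$ bounded by 1 on $[-2,2]$ is bounded by $\exp(Ck\sqrt h)$ within distance $O(h)$ of that interval. This gives (A4). ∎

### A.2 Proof of Lemma 2

(a) Put $\varepsilon=\Delta_\nu/(2n)$, so that $2\varepsilon<\eta^2\rho^2/16$. Let $\|w\|\le(1-\eta)\rho$. The corresponding $x$ has norm at most $(1-\eta/2)\rho$.

Consider $\varphi(w,\cdot)-I_\nu$ on the ball of radius $\rho$. By Lemma 1(b), it is at most $L^*(w)+\varepsilon$ everywhere, at least $L^*(w)-\varepsilon$ at $x$, and at most $L^*(w)+\varepsilon-\eta^2\rho^2/16$ on the boundary. Its maximum is therefore within $\varepsilon$ of $L^*(w)$ and is attained at an interior point $\tilde x$.

Since $\varphi(w,\cdot)$ is convex, $s=w/(1-w\cdot\tilde x)$ is a local, hence global, subgradient of $I_\nu$ at $\tilde x$. By (A2), the optimal weights at $\tilde x$ are $(1-w\cdot\tilde x)/\{n(1-w\cdot y_i)\}$. Equality holds in (A1), so the maximum equals $L_\nu(w)$.

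(b) Let $\|x\|\le\rho$ and $\varepsilon=\Gamma_\nu(1+\eta)/(2n)$. In the same way, the maximum of $\varphi(\cdot,x)-L_\nu$ on the ball of radius $(1+\eta)\rho$ is within $\varepsilon$ of $J(x)$ and is attained at an interior point $w$. There

$$\frac x{1-w\cdot x}=\nu\Big(\frac y{1-w\cdot y}\Big).$$

Taking the inner product with $w$ and adding 1 gives $(1-w\cdot x)^{-1}=\nu((1-w\cdot y)^{-1})$. These two identities are the equality condition in (A1), so the maximum equals $I_\nu(x)$. ∎

### A.3 Proof of Lemma 3

By Lemma 2(a), $g(t)=L_\nu(tu)$ is finite and within $\Delta_\nu/(2n)$ of $L^*(tu)$ for $|t|\le\rho/2$. In particular $|t\,u\cdot y_i|<1$ on this interval, so

$$g^{(4)}(t)=6\,\nu\Big(\frac{(u\cdot y)^4}{(1-t\,u\cdot y)^4}\Big)\ge\tfrac38M_4(u).$$

Take the fourth central difference at zero with step $\rho/4$. The fourth derivatives of $L^*$ are bounded, so $n\rho^4M_4(u)\le C\theta$. It follows that $\rho\max_i|u\cdot y_i|\le C\theta^{1/4}$, and hence $n\rho^j|M_j(u)|\le C^j\theta^{j/4}$ for $j\ge4$. Lemma 1(a) gives the same bound for $M_j^*$. Summing proves (A6).

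Consequently the polynomial $n\sum_{j\le k}\{M_j(u)-M_j^*(u)\}t^j/j$ is bounded by $\Delta_\nu+C^k\theta^{k/4}$ on $[-\rho/2,\rho/2]$. A polynomial of degree $k$ bounded by 1 on $[-1,1]$ has coefficients of modulus at most $C^k$. This proves (A7). ∎

### A.4 Proof of Lemma 4

By affine invariance, we may take the cube in Condition 2 to be a unit cube. Split the sample into blocks of $b$ observations. On an enlarged probability space we can mark the blocks independently, with a fixed positive probability, so that given the marks the sums of the marked blocks are independent and uniform on the cube. With high probability at least $cN$ blocks are marked.

Put $d=\lceil\log_2(1/\delta)\rceil$, $K=rd+1$ and $T=2\lceil n(r+1)B\rceil$. Then $d\le T$, $K=O(N^{0.05})$ and $K^{r+1}\log^2N=O(N^{1/3})$.

*Step 1: fine adjustments.* For $\|e\|_\infty\le1$, a *switch for $e$* is a pair of disjoint sets of $K$ blocks each, whose sums differ by $e$ up to $2^{-d}$ in every coordinate.

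Pair up $2K$ marked blocks, and let $U_1,\dots,U_K$ be the differences of their sums. These vectors are independent and symmetric, with densities at most 1. Let $\xi$ count the sign vectors with $\epsilon_1=1$ for which $\sum_j\epsilon_jU_j$ lies in the cube of side $2^{-d}$ centred at $e$. There are $2^{rd}$ sign vectors, so the local central limit theorem gives $cK^{-r/2}\le\mathbb E\xi\le1$.

Two distinct signed sums have the form $(V+V',V-V')$, with $V$ and $V'$ independent and of density at most 1. Their joint density is at most 1, so $\mathbb E\xi^2\le2$. Hence $\Pr(\xi>0)\ge cK^{-r}$. Independent repetition $\lceil K^r\log^2N\rceil$ times yields a switch except with probability $\exp(-c\log^2N)$.

For each $i<n$ and each coordinate vector $e$, find $T$ switches for $e$ and one for each of $e/2,\dots,e/2^d$, using fresh blocks every time. Attach them to groups $i$ and $n$: one set of each switch will go to group $i$ and the other to group $n$. There are $O(N^{0.21})$ switches. The search uses $o(N)$ marked blocks and succeeds with high probability. The switches contain $O(N^{0.26})$ observations and do not depend on the $y_i$.

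*Step 2: coarse assignment.* Let the observations outside the switches have number $N'$, mean $\bar X'$ and covariance $S'$. Then $\bar X'-\bar X=O(N^{-0.73})$ and $S'\to\Sigma$. Let $m_i$ be the number of places left in group $i$. Let $s_i$ equal $m\bar X+\sqrt m\,S^{1/2}y_i$ minus half the total of all observations in switches attached to group $i$. Then

$$\sum_im_i=N',\qquad\sum_is_i=N'\bar X',\qquad m_i\sim m,\qquad\|s_i-m_i\bar X'\|=O(\sqrt m).$$

Since $B=o(\sqrt m)$, the numbers

$$\pi_{ji}=\frac{m_i+(s_i-m_i\bar X')^\top S'^{-1}(X_j-\bar X')}{N'}$$

are nonnegative. They solve $\sum_i\pi_{ji}=1$, $\sum_j\pi_{ji}=m_i$ and $\sum_j\pi_{ji}X_j=s_i$.

A vertex of the polytope of nonnegative solutions has at most $N'+n(r+1)$ positive entries. It therefore splits at most $n(r+1)$ observations between groups. Assign those observations arbitrarily to the unfilled places. Each group sum is then within $n(r+1)B\le T/2$ of $s_i$.

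*Step 3: correction.* Half of a signed sum of $T$ ones and of $2^{-1},\dots,2^{-d}$ can approximate any number in $[-T/2,T/2]$ within $2^{-d}$. We can thus orient the switches so that each group $i<n$ has sum within $CT2^{-d}$ of $m\bar X+\sqrt m\,S^{1/2}y_i$. The total is fixed, so the error in group $n$ is at most $CnT2^{-d}$. Since $nT=o(\sqrt m)$, the lemma follows. ∎

### A.5 Proof of Proposition 1

Fix $e\ne0$ and put $\xi_i=\sqrt m\,e\cdot(\bar X_i-\mathbb EX)/(e^\top\Sigma e)^{1/2}$. These variables are i.i.d. with unit variance and bounded sixth moments, and $\operatorname{Var}(\xi_i^2)\to2$. For $u$ proportional to $S^{1/2}e$,

$$M_2(u)=\Big(\frac1n\sum_i\xi_i^2-\bar\xi^{\,2}\Big)\{1+O_p(N^{-1/2})\}.$$

By Lyapunov's theorem, $\sqrt n\{M_2(u)-1\}$ converges in law to $\mathcal N(0,2)$. If $\Delta(\mathcal G)\le xn^{-1/2}$, then (A7) with $j=2$ and $k=4$ gives $\sqrt n\,|M_2(u)-1|\le Cx+o(1)$. ∎

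### A.6 Proof of Theorem 1 and Corollary 1

*Lower bound.* This part is valid for every $r$. We may assume $\Delta_\nu\le1/n$. Let $e_j$ be the polynomial of degree $j-1$ with $e_j(2\cos\phi)=\sin(j\phi)/\sin\phi$. These polynomials are orthonormal for $\omega$ and satisfy $te_j=e_{j+1}+e_{j-1}$. Put $l=\lceil(2\pi^2n)^{1/3}\rceil$, $\alpha=\pi/(4l)$, and

$$f_1(t)=\frac{t-2\cos2\alpha}{2l}\Big(\sum_{j=1}^{4l-1}\sin(j\alpha)e_j(t)\Big)^2,\qquad f_2(t)=\frac1l\Big(\sum_{j=1}^le_j(t)\Big)^2.$$

Both have degree at most $8l$ and are bounded by $Cl^3$ on $[-2,2]$. Moreover,

$$\omega(f_1)=2\cos\alpha-2\cos2\alpha\ge cl^{-2},\qquad\omega(f_2)=1.$$

Fix $u$. If every $u\cdot y_i$ is at most $2\cos2\alpha$, then $\nu(f_1(u\cdot y))\le0$. Otherwise some $t=u\cdot y_i$ exceeds $2\cos2\alpha$. At that point $e_j(t)\ge2j/\pi$ for $j\le l$, including when $t\ge2$. So $f_2(t)\ge l^3/\pi^2\ge2n$, and $\nu(f_2(u\cdot y))\ge2$.

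In either case one of the two integrals differs from its value under $\omega$ by at least $cl^{-2}$. By (A4) and $hl^5\to0$, the same is true with $\Lambda$ in place of $\omega$. The coefficients of $f_1$ and $f_2$ are at most $C^l$ in modulus, so $|M_j(u)-M_j^*(u)|\ge C^{-l}$ for some $j\le8l$. Now (A7) with $k=20l$ gives

$$\Delta_\nu\ge C^{-l}n^{-4l}-(2/n)^{5l}\ge\exp(-Cn^{1/3}\log n).$$

*Upper bound.* By (F2), choose $k=\lfloor cn^{1/3}\rfloor$ so that $2k$-designs for $\sigma$ exist with any number of points from $\lfloor n/2\rfloor$ upward. Let $y_1,\dots,y_n$ be the projections of such a design onto the first $r$ coordinates.

Let $\mathcal P$ be the space of polynomials in these coordinates that have degree at most $k$ and vanish at zero. Give it the inner product $\langle p,Q\rangle=\sigma(\nabla p\cdot\nabla Q)$ and norm $\|\cdot\|_*$.

The spherical polynomials of degree at most $k$ form a rotation invariant space of dimension at most $(k+1)^3$. Their supremum norms are therefore at most $(k+1)^{3/2}$ times their $L^2(\sigma)$ norms. Because $r\le3$, the sphere projects onto the *whole* ball of radius 2, so $\|\nabla p\|\le Ck^{3/2}\|p\|_*$ on that ball. Bernstein's and Markov's inequalities then give

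$$\|\nabla p(y)\|\le Ck^{3/2}\|p\|_*,\qquad\|\nabla^2p(y)\|\le Ck^{7/2}\|p\|_*\qquad(\|y\|\le2+k^{-2}).\tag{A10}$$

By (F3), or trivially if $r=1$, each $p\in\mathcal P$ is an average of polynomials $f_u(u\cdot y)$ of degree at most $k$, with $\max_{[-2,2]}|f_u|\le Ck^6\max_{\|y\|\le2}|p(y)|$. Define $T\in\mathcal P$ by $\langle p,T\rangle=\Lambda(p)-\sigma(p)$. Then (A4) and (A10) give $\|T\|_*\le Chk^{15/2}$. Condition 3 implies $hk^{11}\to0$, so $k^{7/2}\|T\|_*\to0$.

For $\|Q\|_*\le2\|T\|_*$, let $\nu_Q$ be the empirical law of the points $y_i+\nabla Q(y_i)$. By (A10), each displacement is at most $k^{-2}$. Taylor's formula and the design property give

$$\nu_Q(p)=\sigma(p)+\langle p,Q\rangle+\langle p,R(Q)\rangle,\qquad\|R(Q)\|_*\le Ck^{7/2}\|Q\|_*^2\le\|T\|_*,$$

with $R$ continuous. By Brouwer's theorem, $Q\mapsto T-R(Q)$ has a fixed point. For this $Q$, the law $\nu=\nu_Q$ satisfies $M_j=M_j^*$ for all $j\le k$. It is centred and supported in the ball of radius 3. Thus $\Gamma_\nu(3/2)\le n(C\rho)^{k+1}$, and (A8) completes the proof of the theorem.

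For the corollary, $n^{1/3}\log n\sim3a^{1/3}\log N$ when $n\sim a(\log N/\log\log N)^3$. This gives the two thresholds. On the boundary of $\mathcal E$, both $W$ and the optimal $W_{\mathcal G}$ equal $z_0+o(1)$, by Lemma 1(a) and the theorem. Both functions are convex and vanish at $\bar X$. All three sets in (b) therefore lie in $\mathcal E$, where (1) gives the inclusions. ∎

### A.7 Proof of Theorem 2

Write $\operatorname{av}$ for the average over unit vectors $u\in\mathbb R^4$. Put $a_3=\operatorname{av}\kappa_3(u)^2$, $a_4=\operatorname{av}\kappa_4(u)$ and $q(y)=\|y\|^2-4$. With $c_j=\omega(t^{2j})$ the Catalan numbers,

$$\operatorname{av}(u\cdot y)^{2j}=c_j\{1+q(y)/4\}^j,\tag{A11}$$

$$\operatorname{av}(u\cdot z)^3(u\cdot\tilde z)^3=\frac{6(z\cdot\tilde z)^3+9\|z\|^2\|\tilde z\|^2\,z\cdot\tilde z}{192}.$$

Hence $8a_4=P(\|z\|^4)-16\ge0$ and $8a_4-16a_3=D+o(1)$. Applying $\Lambda$ to (A11) and using (A3) gives

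$$\Lambda(q)=0,\qquad\Lambda(q^2)=8a_4h^2,\qquad\Lambda(q^3)=-\tfrac{12}5\{D+o(1)\}h^2.\tag{A12}$$

The term of order $h$ in (A5) vanishes for even $j$. So (A11) also gives $|\Lambda(q^l)|\le C^lh^2$ for all $l\ge1$.

Let $\tau=P(\|z\|^2z)$ and

$$v(y)=\tfrac1{12}\{\nabla\kappa_3(y)-4\tau+(\tau\cdot y)y\}.$$

On the sphere $q=0$ we have $y\cdot v(y)=\kappa_3(y)/4$. Under $\sigma$, given $u\cdot y=t$, the vector $y$ has mean $tu$ and second moment $t^2uu^\top+(4-t^2)(I-uu^\top)/3$. Substitution shows that $u\cdot v(y)$ has conditional mean $\kappa_3(u)(t^2-1)/3$. Thus (A5) becomes

$$\Lambda(p)=\sigma(p)+h\,\sigma(\nabla p\cdot v)+O(C^jh^2),\qquad p=(u\cdot y)^j.\tag{A13}$$

By linearity, this holds with remainder $O(h^2)$ for polynomials with bounded degree and coefficients. By (A3), the remainder is $O(h^3)$ if in addition $p$ is odd and of degree at most five.

*Lower bound.* The exponential term was obtained in Section A.6. For the other term we may assume $\Delta_\nu\le1/N$. Apply (A7) with $k=4\lceil\log N/\log n\rceil$, for which $C^k=N^{o(1)}$. This gives

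$$|M_j(u)-M_j^*(u)|\le N^{o(1)}n^{j/2-2}h^2\qquad(j\le6).$$

On polynomials with bounded coefficients, $\nu-\Lambda$ is therefore at most $N^{o(1)}h^2$ in modulus up to degree four, and $o(h)$ up to degree six.

In particular $\nu(q^2)\le N^{o(1)}h^2$. Every point has mass $1/n$, so

$$\max_i|q(y_i)|\le\{n\nu(q^2)\}^{1/2}\le N^{-1/3}.$$

Hence $\nu(q^l)=o(h^2)$ uniformly in $l\ge3$. Writing $d_l=\nu(q^l)-\Lambda(q^l)$, we obtain

$$d_3=\tfrac{12}5\{D+o(1)\}h^2,\qquad|d_l|\le C^lh^2\quad(l\ge3).$$

By (A11), for $0\le x\le1/4$,

$$\operatorname{av}\,(L_\nu-L^*)(\rho\sqrt x\,u)=\sum_{l\ge1}d_l\rho^{2l}x^l\psi_l(\rho^2x),\qquad\psi_l(t)=4^{-l}\sum_{j\ge l}\frac{c_j}{2j}\binom jlt^{j-l}.$$

The left side has modulus at most $\Delta_\nu/(2n)$ by Lemma 2(a). Since $|\psi_l|\le C^l$ near zero, the terms with $l\ge4$ contribute $O(\rho^8h^2)$. For $l=1,2,3$, the functions $x^l\psi_l(\rho^2x)$ converge uniformly to the linearly independent functions $\psi_l(0)x^l$. Therefore

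$$|d_l|\rho^{2l}\le C(\Delta_\nu/n+\rho^8h^2)\qquad(l=1,2,3).\tag{A14}$$

Taking $l=3$ gives $\Delta_\nu\ge cn\rho^6h^2\ge c/(nN)$.

Suppose now that $D<0$. Then $a_3$ is bounded away from zero. By (A13),

$$\nu(\kappa_3^2)=64a_3+o(1),\qquad\nu(q\kappa_3)=\tfrac12h\,\sigma(\kappa_3^2)+o(h)=32a_3h+o(h).$$

The Cauchy–Schwarz inequality gives $\nu(q^2)\ge\{16a_3-o(1)\}h^2$. By (A12), $d_2\ge\{|D|-o(1)\}h^2$. Taking $l=2$ in (A14) gives $\Delta_\nu\ge c/N$.

*Upper bound.* Take $k$ as in the upper bound of Section A.6. Let $y_1,\dots,y_n$ consist of two $2k$-designs for $\sigma$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Choose bounded numbers $\zeta_i$, constant on each design, with average 0 and mean square 1.

Put $d=3$ if $D<0$ and $d=5$ if $D>0$. For an affine function $\beta$ and a polynomial $Q$ of degree at most $d$, let $\nu$ be the empirical law of

$$y_i+h\,v(y_i)+h\,\zeta_i\beta(y_i)y_i+h^2\nabla Q(y_i).$$

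For $p$ of degree at most $d$, Taylor's formula and the design property give

$$h^{-2}\{\nu(p)-\Lambda(p)\}=\sigma(\nabla p\cdot\nabla Q)+\tfrac12\sigma\big(\beta^2\,y^\top\nabla^2p\,y\big)-T(p)+O(h).\tag{A15}$$

Here $T(p)=h^{-2}\{\Lambda(p)-\sigma(p(y+hv(y)))\}$ is bounded, by (A13). The remainder is a polynomial in $(Q,\beta)$ with coefficients $O(h)$. We show that (A15) can be made to vanish for all such $p$, with $Q$ and $\beta$ bounded.

The form $\sigma(\nabla p\cdot\nabla Q)$ has as its null space the polynomials whose gradient vanishes on the sphere. These are the constants plus the multiples of $q^2$. Restrict $Q$ to a fixed complement $\mathcal V$, on which the form is positive definite. Constant $p$ impose no condition.

If $d=3$, set $\beta=0$. Without the remainder, the equations for $p\in\mathcal V$ form a fixed invertible linear system in $Q$ with bounded right side.

If $d=5$, there are five further equations, for $p=q^2\ell$ with $\ell$ affine. For such $p$, we have $\tfrac12y^\top\nabla^2p\,y=64\ell$ on the sphere. By (A12) and the remark after (A13), $\Lambda(p)=8a_4h^2\ell(0)+O(h^3)$. Also

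$$\sigma(p(y+hv))=\tfrac14h^2\sigma(\ell\kappa_3^2)+O(h^3)=16a_3h^2\ell(0)+O(h^3).$$

The five equations therefore read

$$64\,\sigma(\beta^2\ell)=D\,\ell(0)+o(1).$$

Without the remainder they are solved by $\beta\equiv\sqrt D/8$. Their derivative in $\beta$ at this solution is the nonsingular form $16\sqrt D\,\sigma(\dot\beta\,\ell)$. The equations for $p\in\mathcal V$ then determine a bounded $Q$.

In both cases the system without remainders has a bounded solution, at which its Jacobian is invertible and independent of $N$. The remainders tend to zero in $C^1$ on bounded sets. The inverse function theorem gives a bounded solution of the exact system.

The resulting $\nu$ is centred, lies in a fixed ball, and has $M_j=M_j^*$ for $j\le d$. For $d<j\le k$, first order expansion, the design property and (A13) give $|M_j(u)-M_j^*(u)|\le C^jh^2$. Hence

$$\Gamma_\nu(3/2)\le Cn\rho^{d+1}h^2+n(C\rho)^{k+1}\le Cb_N+\exp(-cn^{1/3}\log n).$$

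Now apply (A8). ∎

### A.8 Proof of Theorem 3

Put $\gamma=(r-4)/\{2(r+2)\}$ and $\lambda=\sqrt2-1$, so that $\lambda^2=3-2\sqrt2$. Fix $0<\eta\le1/2$, and write $\operatorname{av}$ for the average over unit vectors in $\mathbb R^r$.

*Lower bound.* We may assume $\Delta_\nu\le\gamma z_0^2/n$. By (A7) with $k=4$, $M_2(u)=1+O(1/n)$, so $\nu(\|y\|^2)=r+o(1)$. Jensen's inequality gives

$$\operatorname{av}M_4(u)=\frac{3\,\nu(\|y\|^4)}{r(r+2)}\ge\frac{3r}{r+2}-o(1)=2+2\gamma-o(1).$$

On the other hand, $M_4^*(u)=2+o(1)$. Odd terms average to zero, and (A6) with $k=5$ controls the tail. Uniformly for $0\le z\le z_0$, therefore,

$$2n^2\operatorname{av}\,(L_\nu-L^*)(\sqrt{z/n}\,u)=g(z)+O(n^{-1/4}),$$

where $g(z)=g_1z+g_2z^2$ and $g_2\ge\gamma-o(1)$.

Let $\bar z=(1-\eta)^2z_0$. Since $\lambda g(\bar z)-g(\lambda\bar z)=\lambda(1-\lambda)g_2\bar z^2$,

$$\max_{[0,\bar z]}|g|\ge\frac{\lambda(1-\lambda)}{1+\lambda}\,g_2\bar z^2=\lambda^2g_2\bar z^2.$$

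Lemma 2(a) yields $n\Delta_\nu\ge(1-\eta)^4\lambda^2\gamma z_0^2-o(1)$.

*Upper bound.* By (F2), take for $\nu$ the empirical law of an $n$-point 4-design on the sphere of squared radius $r(1-2\lambda\gamma z_0/n)$. Then

$$M_1=M_3=0,\qquad M_2(u)=1-2\lambda\gamma z_0/n,\qquad M_4(u)=2+2\gamma+O(1/n).$$

By (A3), uniformly in $u$ and in bounded $z\ge0$,

$$2n^2(L_\nu-L^*)(\sqrt{z/n}\,u)=\gamma(z^2-2\lambda z_0z)+O(n^{-1/2}+\sqrt n\,h).$$

The remainder tends to zero by Condition 3. The maximum of $|z^2-2\lambda z_0z|$ on $[0,z_0]$ is $\lambda^2z_0^2$. Thus (A8) gives

$$n\Delta^*\le\lambda^2\gamma z_0^2+C\eta+o(1).$$

Letting $\eta\to0$ in the two bounds completes the proof. ∎
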